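# A Simple Proof That Planar Minimum k-Cardinality Cut Is Solvable in Pseudopolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum k-cardinality cut problem asks for a lightest cut with exactly k edges in a graph with positive integer edge weights. Bruglieri, Maffioli, and Trubian proved that, for connected planar graphs, its existence version is in P and its weighted version is solvable in pseudopolynomial time. We give a short, self-contained proof that meets their deterministic and randomized time bounds. The algorithm keeps one integer for each pair of vertices on the outer face and updates these integers as the edges are inserted one by one. Its correctness rests on a known identity among four vertices, which we prove by reversing the signs on one connected component. No dual graph, matching, orientation, or determinant is needed.

## 1. INTRODUCTION

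A constraint on the number of edges turns the minimum cut problem into a strongly NP-hard one [3]. Bruglieri, Maffioli, and Trubian [4] showed that planar graphs behave better. Their proof passes through perfect matchings and Pfaffians. The purpose of this article is to obtain their theorem by working directly with the cuts of the given graph.

Throughout, $G=(V,E)$ is a simple connected planar graph with $n\ge2$ vertices, $m$ edges, and weights $w:E\to\{1,\dots,U\}$. For a function $f$ on $E$ and $F\subseteq E$, we write $f(F)=\sum_{e\in F}f(e)$.

**Definition 1.** An *assignment* is a vector $\sigma\in\{-1,+1\}^V$. Its *cut* $\delta(\sigma)$ is the set of edges whose ends have different signs.

**Definition 2.** Given $k\ge1$, the *min k-cardinality cut problem* is to minimize $w(C)$ over the cuts $C$ with $|C|=k$. The *existence version* asks whether there is such a cut.

Section 1.1 states the theorem and reviews earlier proofs. Section 2 contains the whole combinatorial argument. Sections 3 and 4 derive the time bounds from it by routine arithmetic.

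### 1.1. Complexity of the Planar Problem and Earlier Proofs

Time is measured on a random access machine with words of $O(\log(nU))$ bits, where $U=1$ for the existence version.

**Theorem 1.** *Let $G$ be a simple connected planar graph with weights in $\{1,\dots,U\}$.*

1. *The cardinalities of the cuts of $G$ can be listed deterministically in time $O(n^5\log n)$.*
2. *The pairs $(|C|,w(C))$, over all cuts $C$, can be listed deterministically in time $O(n^6U\log(nU))$. For any feasible $k$, a min k-cardinality cut can be constructed in time $O(n^7U\log(nU))$.*
3. *A randomized algorithm produces the two lists in time $O(n^4)$ and $O(n^5U)$, respectively. Each list contains only correct items and is complete with probability at least $1/2$.*

Table 1 compares these bounds with the main result of [4] (Propositions 2, 3, and 5 and Section 4 there). The heuristics of [4] are not considered here.

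TABLE 1. Time bounds for planar k-cardinality cut.

| Question | Algorithm | In [4], one query | Theorem 1, all queries |
|---|---|---|---|
| Cardinality $k$? | deterministic | $O(n^5\log n)$ | $O(n^5\log n)$ |
| Cardinality $k$? | randomized | $O(n^4)$ | $O(n^4)$ |
| Cardinality $k$, weight $W$? | deterministic | pseudopolynomial | $O(n^6U\log(nU))$ |
| Cardinality $k$, weight $W$? | randomized | $O(n^4U\log U+n^5U)$ | $O(n^5U)$ |

The difficulty lies in evaluating the generating function of the cuts, that is, the Ising partition function. We know of three established routes.

- *Perfect matchings.* The proof in [4] triangulates $G$, takes the dual, and replaces its vertices and edges by gadgets. It then needs Kasteleyn's orientation theorem [15] and an algorithm for Pfaffians. Galluccio, Loebl, and Vondrák [9] had already counted cuts by weight using Pfaffians, modular arithmetic, and interpolation. A rewriting calculus for counting the matchings is developed in [5].
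- *The Kac–Ward determinant.* The short proof by Lis [16] uses a loop expansion, the turning angle of a polygon, two cancellation lemmas, and a reduction to degree three; see also [6]. One must still pass from even subgraphs to cuts, evaluate a complex determinant exactly, and take its square root.
- *Star–triangle transformations.* Loh and Carlson [17] avoid determinants. Their numerical method needs a reduction scheme for the graph, and its formulas involve radicals and may produce complex or infinite couplings.

Here two short lemmas and a recursion over the integers replace this machinery. The gain is in simplicity: determinant methods with nested dissection use fewer arithmetic operations.

The identity in Lemma 1 is the four-point case of a theorem of Groeneveld, Boel, and Kasteleyn [12], and its explanation by crossing paths appears in [2]. Our proof of it uses Ginibre's duplication of variables [11] and cluster swapping [18]. Van Engelenburg, Heeney, and Lis [7] recently derived the identity from these two ideas through coupled percolation models, and the argument below may be read as a bare version of theirs. Building an Ising network by attaching boundary edges also occurs in [8]. Our contribution is to observe that the four-point identity, proved directly, already gives the entire algorithm. We have not seen this use of it elsewhere.

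Apart from the Jordan curve theorem, we use only the following general facts.

- **(F1)** A simple planar graph has $m\le3n$, and a plane embedding can be found in linear time [14].
- **(F2)** Integers of $N$ bits can be multiplied and divided in time $O(N\log N)$ [10, 13].
- **(F3)** Over a field, a polynomial of degree at most $D$ can be recovered from $D+1$ values with $O(D\log^3D)$ operations [10].
- **(F4)** The interval $[L,2L)$ contains $\Omega(L/\log L)$ primes (Chebyshev), and its members can be tested for primality in time $(\log L)^{O(1)}$ [1].

Facts (F2)–(F4) serve only to reach the bounds in Table 1. For polynomial and pseudopolynomial time, schoolbook arithmetic is enough.

## 2. A RECURSION FOR THE CUTS OF A PLANAR GRAPH

Fix a plane embedding of $G$ and an integer $x_e\ge0$ for each edge. For a spanning subgraph $H$ of $G$, let $\mu_H(\sigma)$ be the product of the $x_e$ over the edges of $H$ in $\delta(\sigma)$. For vertices $a,b,c,d$, not necessarily distinct, put

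$$
Z_H=\sum_\sigma\mu_H(\sigma),\qquad
[ab]_H=\sum_\sigma\sigma_a\sigma_b\,\mu_H(\sigma),\qquad
[abcd]_H=\sum_\sigma\sigma_a\sigma_b\sigma_c\sigma_d\,\mu_H(\sigma).
$$

We omit the subscript when $H$ is clear. Note that $Z_H=[aa]_H$ for every $a$. Moreover $Z_H>0$, because a constant assignment contributes 1 and no term is negative. Our aim is to compute $Z_G$. In what follows, a path may consist of a single vertex.

**Lemma 1.** *If every $a$–$c$ path of $H$ shares a vertex with every $b$–$d$ path of $H$, then*

$$
Z\,[abcd]=[ab][cd]+[bc][ad]-[ac][bd].\tag{1}
$$

**Proof.** Expand each of the four products as a double sum, with an assignment $\tau$ for the first factor and $\sigma$ for the second. Substitute $\tau=\rho\sigma$, the componentwise product. The left side of (1) minus the right side becomes

$$
\sum_\rho(1-\rho_a\rho_b-\rho_b\rho_c+\rho_a\rho_c)\,S(\rho),
\qquad
S(\rho)=\sum_\sigma\sigma_a\sigma_b\sigma_c\sigma_d\,\mu(\sigma)\mu(\rho\sigma).
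$$

The coefficient of $S(\rho)$ equals $(1-\rho_a\rho_b)(1-\rho_b\rho_c)$. It therefore suffices to show that $S(\rho)=0$ when $\rho_a=\rho_c\ne\rho_b$.

Fix such a $\rho$. We claim that some component $K$ of $H-\delta(\rho)$ contains exactly one of $a,b,c,d$. Since $\rho$ is constant on each component, the component of $b$ contains neither $a$ nor $c$. If it does not contain $d$, take it as $K$. Otherwise it contains a $b$–$d$ path. By hypothesis the component of $a$ then misses $c$, and we take that component as $K$.

Pair each $\sigma$ with the assignment obtained by reversing its signs on $K$. This reverses the sign of $\sigma_a\sigma_b\sigma_c\sigma_d$. It does not change $\mu(\sigma)\mu(\rho\sigma)$, as we check edge by edge:

- An edge of $H$ in $\delta(\rho)$ is cut by exactly one of $\sigma$ and $\rho\sigma$, so it always contributes $x_e$.
- Any other edge of $H$ contributes $x_e^2$ if $\sigma$ cuts it, and 1 otherwise. It has both ends or neither end in $K$, so the reversal does not affect it.

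Hence the terms of $S(\rho)$ cancel in pairs. ■

Call a vertex or an edge of $H$ *outer* if it lies on the boundary of the unbounded face of $H$. List the outer vertices one component after another. Within a component, list them by first appearance on a walk around its unbounded face. We call this the *outer order*.

**Lemma 2.** *If $a\le b\le c\le d$ in the outer order of $H$, then (1) holds.*

**Proof.** Suppose that an $a$–$c$ path and a $b$–$d$ path are vertex-disjoint. Then $a<b<c<d$. The component $K$ containing $a$ and $c$ also contains $b$, which is listed between them, and hence contains $d$. Place a new vertex $z$ in the unbounded face of $K$ and join it, without crossings, to $a,b,c,d$ in this cyclic order. The $a$–$c$ path together with $z$ forms a cycle having the edges $zb$ and $zd$ on opposite sides. The $b$–$d$ path avoids this cycle, contrary to the Jordan curve theorem. Thus Lemma 1 applies. ■

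The following procedure returns $[ab]_H$ for all outer vertices $a,b$ of $H$, including the case $a=b$.

**Algorithm 1.** Table($H$)

1. If $H$ has no edges, return $[aa]_H=2^n$ and $[ab]_H=0$ for $a\ne b$.
2. Choose an outer edge $e=\{u,v\}$, set $H':=H-e$, and call Table($H'$).
3. For all outer vertices $a,b$ of $H$:
   - sort $a,b,u,v$ in the outer order of $H'$, and compute $[abuv]_{H'}$ from (1), dividing by $Z_{H'}=[uu]_{H'}$;
   - set
$$
[ab]_H:=\frac{(1+x_e)\,[ab]_{H'}+(1-x_e)\,[abuv]_{H'}}{2}.\tag{2}
$$
4. Return the values $[ab]_H$.

**Proposition 1.** *Table($G$) yields $Z_G$ with $O(n^3)$ arithmetic and bookkeeping operations. It divides only by 2 and by the $m$ positive integers $Z_{H'}$. Every computed value is an integer of absolute value at most $3B^2$, where $B=2^n\prod_{e\in E}\max(1,x_e)$.*

**Proof.** Step 1 is correct because $\mu_H\equiv1$ when $H$ has no edges. Deleting an edge can only enlarge the unbounded face, so $a,b,u,v$ are outer vertices of $H'$. Hence Lemma 2 applies, and by induction Table($H'$) supplies every value needed. Formula (2) follows on multiplying

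$$
\mu_H(\sigma)=\frac{(1+x_e)+(1-x_e)\sigma_u\sigma_v}{2}\;\mu_{H'}(\sigma)
$$

by $\sigma_a\sigma_b$ and summing over $\sigma$. At the end, $Z_G=[aa]_G$ for any outer vertex $a$.

There are $m=O(n)$ deletions. Each requires $O(n)$ steps to update and traverse the boundary of the unbounded face, and $O(1)$ operations for each of at most $n^2$ pairs. Every bracket is by definition an integer of absolute value at most $B$. So the divisions are exact, and no intermediate value exceeds $3B^2$ in absolute value. ■

## 3. THE EXISTENCE VERSION

Let $\ell$ be a positive integer function on $E$, and let $D=\ell(E)$. Define

$$
P(t)=\sum_\sigma t^{\ell(\delta(\sigma))}=\sum_{j=0}^{D}N_j\,t^j .
$$

Then $0\le N_j\le2^n$, and $N_j>0$ exactly when some cut $C$ has $\ell(C)=j$. Also, $P(t)$ is the value of $Z_G$ for $x_e=t^{\ell(e)}$.

**Proposition 2.** *All the $N_j$ can be computed deterministically in time $O(n^4D\log(nD))$. In particular, part 1 of Theorem 1 holds.*

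**Proof.** Compute $P(2^{n+1})$ with Algorithm 1. Its digits in base $2^{n+1}$ are the $N_j$. By Proposition 1 this takes $O(n^3)$ operations on integers of $O(nD)$ bits, and (F2) gives the bound. For part 1 take $\ell\equiv1$, so that $D=m=O(n)$. ■

## 4. DETERMINISTIC AND RANDOM PSEUDOPOLYNOMIAL ALGORITHMS

For the weighted problem take

$$
\ell(e)=1+(m+1)\,w(e).\tag{3}
$$

Then $D=O(n^2U)$ and $\ell(C)=|C|+(m+1)\,w(C)$. Since $|C|\le m$, dividing $\ell(C)$ by $m+1$ gives the quotient $w(C)$ and the remainder $|C|$.

**Proposition 3.** *Part 2 of Theorem 1 holds.*

**Proof.** Proposition 2 with (3) lists the pairs $(|C|,w(C))$ in time $O(n^6U\log(nU))$. For a feasible $k$, let $W$ be the least weight listed with $k$, and put $j=k+(m+1)W$.

Setting $x_e=0$ on an edge set $F$ makes the same computation count only the cuts disjoint from $F$. Start with $F=\emptyset$ and scan the edges. Add $e$ to $F$ whenever some cut $C$ with $\ell(C)=j$ is disjoint from $F\cup\{e\}$. At the end, some such cut $C$ is disjoint from $F$. Every edge outside $C$ was added when it was scanned, so $C=E\setminus F$. This takes $m$ further runs, and a graph search then recovers the two sides of $C$. ■

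The randomized algorithm avoids long integers in the usual way, by working modulo a random prime.

**Proposition 4.** *Part 3 of Theorem 1 holds.*

**Proof.** Take $\ell\equiv1$ for the first list and (3) for the second. It suffices to list the indices $j$ with $N_j>0$ in time $O(n^3D)$, with the stated guarantee. If $U>2^n$, we inspect all assignments in time $O(nU)$, so we may assume $\log D=O(n)$. By Proposition 2 we may also assume that $D$ exceeds any fixed constant. Note that $n-1\le m\le D$.

Let $L$ be the least power of two with $L\ge D^4$. Draw $O(\log D)$ independent uniform integers from $[L,2L)$, and let $p$ be the first prime among them. By (F4), a suitable constant ensures that a prime is found with probability at least $3/4$. It is then uniform among the primes of the interval.

Run Algorithm 1 modulo $p$ with $x_e=t^{\ell(e)}$, for $t=0,1,\dots,D$. Interpolate $P$ modulo $p$, and output the indices of its nonzero coefficients. If no prime was found, or if some divisor vanishes modulo $p$, output the empty list instead. Each run needs only $O(n)$ modular powers and inverses, at $O(\log D)$ steps each. By Proposition 1, (F3), and (F4), the total time is $O(n^3D+D\log^3D)=O(n^3D)$.

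If no divisor vanishes, every computed residue is that of the corresponding integer. Hence no incorrect index is ever listed. The list is complete if $p$ divides none of the $m(D+1)$ divisors $Z_{H'}$ and none of the nonzero $N_j$. These are $O(D^2)$ positive integers of $O(D\log D)$ bits each, and they do not depend on $p$. Together they have $O(D^3)$ prime factors in $[L,2L)$, whereas this interval contains $\Omega(D^4/\log D)$ primes. The list is therefore complete with probability at least $3/4-O((\log D)/D)\ge1/2$. ■

Propositions 2, 3, and 4 together prove Theorem 1.
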